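# Learning Decision Lists in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision list can be evaluated in constant time on a CRCW PRAM and can be learned sequentially in polynomial time. In this paper we ask whether it can also be *learned* in constant parallel time, as monomials and disjunctions can. Our main result is that with polynomially many processors and examples, $\Omega(\log n/\log\log n)$ time is needed to predict a decision list with any constant advantage over random guessing. The bound uses no complexity assumption and holds for every representation of hypotheses. Any asymptotic improvement would separate $\mathcal P$ from nonuniform $\mathcal{NC}^1$. We also show that lists with $r$ alternations take time $\Theta(r)$ to learn, for $r$ up to order $\log n/\log\log n$. Finally, we show unconditionally that boosting cannot be done in constant time. The proofs rest on a switching lemma for restrictions in which the values of the fixed variables depend on which variables are left free.

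## 1. Introduction

Vitter and Lin [1992] initiated the study of learning from examples on parallel machines. They showed that monomials, disjunctions, $k$-CNF, and $k$-DNF can be learned in constant time with polynomially many processors. They also showed that exact-count, threshold, and symmetric functions cannot be properly learned in constant time. The latter concepts, however, cannot even be *evaluated* in constant time, and the lower bounds depend on the form of the learner's output. It is natural to ask how soon learning itself becomes the obstacle as we move beyond monomials and disjunctions.

For example, suppose the target is the decision list "if $x_3$ then 1, else if $x_7$ then 0, else if $x_2$ then 1, else 0." A priority CRCW PRAM evaluates such a list with one concurrent write. The learning algorithm of Rivest [1987], on the other hand, works from the top of the list down. It finds a rule that makes no mistakes, discards the examples covered by that rule, and repeats. A learner might hope to avoid this chain of dependencies, since it may take a very large sample, use a different kind of hypothesis, and misclassify many points.

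In this paper we show that none of these freedoms leads to a constant-time algorithm. The model appears in Section 2, and some simple upper bounds appear in Section 3. Our main result, in Section 4, is an $\Omega(\log n/\log\log n)$ lower bound for predicting decision lists even with error $0.49$. Section 5 proves the underlying switching lemma. In Section 6 we derive a time hierarchy for learning and a lower bound for boosting. Open questions are given in Section 7.

The closest earlier result we know is due to Degwekar, Vaikuntanathan, and Vasudevan [2016]. They construct weak pseudorandom functions in $\mathcal{AC}^0$ that are unconditionally secure against $\mathcal{AC}^0$, so that *some* easily evaluated class is hard to predict in constant time. Their functions are parities on sparse inputs, and their argument uses the bounded independence of those parities. Daniely and Feldman [2019] show that decision lists cannot be learned efficiently from one round of statistical queries. That model is incomparable with ours, in which the processors can inspect and combine individual examples. Bounded-depth lower bounds for other inference problems are given in [Moitra, Mossel, and Sandon 2020] and [Gamarnik, Mossel, and Zadik 2023]. We know of no previous superconstant lower bound on the parallel time needed to predict decision lists.

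Lower bounds for parallel boosting appear in [Long and Servedio 2013], [Karbasi and Larsen 2024], and [Lyu, Wu, and Yang 2024]. They count rounds of calls to an adversarial weak learner that is available only as a black box. Our bound concerns an explicit learning problem and applies to every algorithm for it.

## 2. The Parallel Prediction Model

Sample points lie in $\{0,1\}^n$, where $n\ge4$, and labels are 0 or 1. Logarithms are to base 2. A learning algorithm must output, with probability at least $1-\delta$, a hypothesis of error at most $\epsilon$, whatever the target and the distribution may be.

A priority CRCW PRAM of *size* $S$ has $S$ processors and $S$ memory cells. In one step each processor reads one cell, changes its state, and may write to one cell. The lowest-numbered processor wins a write conflict. The input is given one bit per cell, and the output appears in a designated cell.

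For lower bounds we follow [Beame and Håstad 1989] and allow arbitrary cell contents and arbitrary, nonuniform local computation. Thus the bounds also apply to arithmetic PRAMs and to AND/OR circuits of unbounded fanin. A randomized machine is a probability distribution over deterministic machines. Our upper bounds need only words of $O(\log S)$ bits and precomputed tables.

**Definition 2.1.** A *predictor* receives $m$ labeled sample points and one unlabeled test point, all drawn independently from the same distribution. It outputs a label for the test point. Its *error* is the probability that this label is wrong.

Note that a predictor has size $S\ge(m+1)n$. If a learner runs in time $T_1$ and its hypotheses can be evaluated in time $T_2$, then we get a predictor with time $T_1+T_2$ and error at most $\epsilon+\delta$. A lower bound that holds for all representations has to charge for evaluation in this way. Otherwise the learner could output its sample and postpone all the work.

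**Definition 2.2.** A *decision list* is a sequence $(t_1,b_1),\ldots,(t_q,b_q)$, where each $b_i$ is a label, $t_1,\ldots,t_{q-1}$ are literals, and $t_q$ is the constant *true*. Its value is $b_i$ for the first $i$ such that $t_i$ is satisfied. An *alternation* is an index $i$ with $b_i\ne b_{i+1}$.

Monomials and disjunctions are the lists with at most one alternation. For boosting we use the following form of the usual large-margin condition.

**Definition 2.3.** A distribution on labeled points is a *committee distribution* if there is a nonempty set $J$ of variables such that, in every example of positive probability, at least $9/10$ of the variables in $J$ equal the label.

The target concept in this case is the majority vote of the unknown set $J$.

## 3. Upper Bounds

The algorithms in this section are routine, and we include them for comparison with the lower bounds. We use the fact that any consistent hypothesis from a finite class $\mathcal H$ has error at most $\epsilon$, with probability at least $1-\delta$, once $m\ge\frac1\epsilon\ln(|\mathcal H|/\delta)$ [Blumer, Ehrenfeucht, Haussler, and Warmuth 1987].

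**Theorem 3.1.** *Decision lists with at most $r\ge1$ alternations are properly learnable in $O(r)$ time with polynomially many processors and examples. The hypotheses can be evaluated in constant time.*

*Proof.* We run Rivest's algorithm in $r+1$ rounds with alternating labels, trying both starting labels in parallel. In a round with label $b$, we append every unused literal that is satisfied by no remaining example of label $1-b$. We treat *true* as a literal and place it last in its round. We then discard the examples covered. A round takes constant time.

Divide the target into maximal blocks of equal labels. For the correct starting label, induction shows that all literals in the first $i$ blocks have been used after round $i$. Hence *true* is used by round $r+1$, and the list that ends there is consistent. A hypothesis is specified by the starting label and the round of each literal, so there are at most $2(r+2)^{2n+1}$ hypotheses. Each can be evaluated by a priority write. ∎

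**Theorem 3.2.** *Committee distributions can be predicted in constant time*

1. *with any fixed positive error, by a machine of polynomial size;*
2. *with error $n^{-1/2}$, by a machine of size $n^{O(\log n)}$.*

*Proof.* By Hoeffding's inequality, the majority of $q$ random members of $J$, for odd $q$, errs on any given example with probability at most $e^{-q/4}$.

For part 1, let $q$ be a large constant. A sample of size $O(\log n)$ estimates the errors of all $n^q$ such majorities to any fixed accuracy and confidence. We count the mistakes of each by table lookup and select the best by comparing all pairs.

For part 2, take $m=O(n)$ and $q=O(\log n)$ with $me^{-q/4}<1$. Some majority of $q$ variables is then consistent, and we find one by exhaustive search. The sample is large enough for $\epsilon=\delta=n^{-1/2}/2$. ∎

## 4. A Lower Bound for Decision Lists

We now state our main result.

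**Theorem 4.1.** *There is an absolute constant $a$ with the following property. Suppose a predictor has size $S$, runs for $T$ steps, and uses $m\le n^c$ examples, where $c$ is a positive integer. Then for some decision list and some distribution its error is at least*
$$\frac12-\frac{(\log S)^{ac}}{n^{1/(4T+4)}}.$$

In particular, for any fixed error below $1/2$, polynomial size requires $T=\Omega(\log n/\log\log n)$. Constant time with a polynomial sample requires size $2^{n^{\Omega(1)}}$. The same bounds hold for decision trees, DNF formulas, and halfspaces, since these classes contain the decision lists.

The time bound is the best that can be proved without a major advance in circuit complexity. If $\mathcal P$ were contained in nonuniform $\mathcal{NC}^1$, Rivest's predictor would have bounded-fanin circuits of depth $O(\log n)$. We could cut them into slices of depth $\log\log n$ and evaluate each slice in constant time by table lookup.

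To prove the theorem we regard the input as a matrix. Row 0 is the test point, rows $1,\ldots,m$ are the sample points, and the columns are the variables. Rows and columns are both called *vertices*.

**Definition 4.1.** A *layered matrix* is specified by a bipartite graph $G$ between the rows and columns, two distributions $\mu,\nu$ on a finite interval $I_0$ of integers, an integer $\theta\in I_0$, and probabilities $p_e^<,p_e^=,p_e^>$ for each edge $e$. It is generated as follows.

1. Row 0 gets *level* $\ell(0)=\theta$. Independently, every other row gets a level from $\mu$, every column gets a level from $\nu$, and a uniform bit $y_0$ is drawn.
2. Independently for each edge $e$ joining a row $u$ to a column $v$, the entry $x_e$ is 1 with probability $p_e^<$, $p_e^=$, or $p_e^>$, according as $\ell(v)$ is less than, equal to, or greater than $\ell(u)$.

The numbers $p_e^=$ for edges in row 0 may depend on $y_0$. No other parameter does.

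We shall close in on $\theta$ through intervals $I_0\supseteq I_1\supseteq\cdots\supseteq I_T\ni\theta$, each of positive mass under $\mu$ and $\nu$. For $1\le t\le T$ we also choose sets $R_t,C_t\subseteq I_{t-1}\setminus I_t$. At *stage* $t$, a vertex is *live* if its level is in $I_t$. It is *open* if it is a row with level in $R_t$ or a column with level in $C_t$. Any other vertex with level in $I_{t-1}$ is *closed*. Row 0 is always live.

We need four conditions, with integer parameters $s\ge2$ and $\Delta\ge1$ and real parameters $K>0$ and $0<\beta,\kappa\le1$. The last three must hold at every stage $t\ge1$.

- **(A)** Every set of $j\le3s$ vertices contains at most $\Delta j$ edges of $G$.
- **(B)** $\mu(R_t)\ge K\mu(I_t)$ and $\nu(C_t)\ge K\nu(I_t)$.
- **(C)** If one endpoint of $e$ is open and the other is open or live, each value of $x_e$ has probability at least $\beta$.
- **(D)** Suppose one endpoint of $e$ has a fixed open or closed level, and the other is changed from live to open. Then each value of $x_e$ has at least $\kappa$ times its former probability.

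The following theorem is proved in Section 5.

**Theorem 4.2.** *Suppose (A)–(D) hold and $K\ge2\Gamma$, where*
$$\Gamma=2s^3(2/\beta)^{2\Delta}\kappa^{-2s}.$$
*Consider a machine of size $S$ in which each cell initially holds either a constant or one entry of the layered matrix. The probability that it outputs $y_0$ after $T$ steps is at most*
$$\frac12+s\,\frac{\nu(\theta)}{\nu(I_T)}+4ST\left(\frac\Gamma K\right)^s.$$

We apply it to the following *random list problem*, which depends on $\mu$ and $\nu$. Each variable $v$ independently gets a level $\ell(v)$ from $\nu$ and a uniform color $\sigma_v\in\{0,1\}$. The target tests the variables in order of increasing level, up to the largest level in the support of $\mu$. It returns the color of the first variable that equals 1. The order within a level and the default label are arbitrary.

To draw a sample point, choose a level $\ell$ from $\mu$ and a uniform *intended label* $y$. A variable $v$ is *allowed* if $\ell(v)>\ell$, or if $\ell(v)=\ell$ and $\sigma_v=y$. Each allowed variable is independently set to 1 with probability $n^{-1/2}$. All others are set to 0.

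For this problem we fix
$$s=\lceil2\log S\rceil,\qquad \Delta=4(c+1),\qquad K=(4s)^{2\Delta+3}.\tag{1}$$
We always let $R_t$ be the part of $I_{t-1}$ below $I_t$, and $C_t$ the part above $I_t$. We say that a level $\theta$ is *$Q$-hidden* if the intervals can be chosen so that (B) holds and $\nu(\theta)\le\nu(I_T)/Q$.

**Lemma 4.1.** *Suppose that $6s^2\le n^{1/4}$ and that $\nu(\ell)\ge n^{-1/4}$ whenever $\mu(\ell)>0$. Let $h$ be the $\mu$-mass of the $Q$-hidden levels. A predictor with size $S$, time $T$, and $m\le n^c$ examples has average error at least*
$$h\left(\frac12-\frac sQ\right)-\frac{4T+5}{n}$$
*on the random list problem.*

*Proof.* The intended label of a point is its true label whenever some variable at the point's own level equals 1. For a given point, each variable independently has this property with probability at least $n^{-3/4}/2$. Thus the probability that any of the $m+1$ intended labels is wrong is at most
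$$(m+1)e^{-n^{1/4}/2}\le S2^{-s}\le1/n.$$
At this cost we may work with the intended labels.

We generate the entries in two phases. First we form $G$ by including each row-column pair independently with probability $\gamma=2sn^{-1/2}$. Then we set each allowed entry on an edge of $G$ to 1 with probability $1/(2s)$, and all other entries to 0. The graph $G$ is independent of the levels, colors, and intended labels.

For $j\le3s$ we have $j\gamma\le n^{-1/4}$. A given set of $j$ vertices therefore contains $\Delta j$ or more edges with probability at most
$$\binom{j^2}{\Delta j}\gamma^{\Delta j}\le(j\gamma)^{\Delta j}\le n^{-(c+1)j}.$$
There are at most $3n^c$ vertices, so (A) fails with probability at most $\sum_{j\ge1}(3/n)^j\le4/n$.

Fix a graph satisfying (A), the colors, the intended labels of the $m$ examples, and a $Q$-hidden level $\theta$ for the test point. What remains is a layered matrix in which $y_0$ is the intended label of the test point, and
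$$p_e^<=0,\qquad p_e^=\in\{0,1/(2s)\},\qquad p_e^>=1/(2s).$$

Open rows lie below $I_t$ and open columns lie above it. Hence an entry with one endpoint open and the other open or live is 1 with probability exactly $1/(2s)$. An entry with one endpoint closed and the other live is always 0. So (C) and (D) hold with $\beta=1/(2s)$ and $\kappa=1-1/(2s)$.

Since $\kappa^{-2s}\le4$, we have $\Gamma\le8s^3(4s)^{2\Delta}\le K/2$. Also $4ST2^{-s}\le4T/n$. By Theorem 4.2 the conditional error is at least $1/2-s/Q-4T/n$. Averaging gives the lemma. ∎

*Proof of Theorem 4.1.* We may assume $6s^2\le n^{1/4}$ and $T\le\log n$, since otherwise the claimed bound is negative for large enough $a$.

Let $L$ be the largest power of 2 not exceeding $n^{1/4}$, and let $\mu$ and $\nu$ be uniform on $I_0=\{0,\ldots,L-1\}$. Let $Q$ be the largest power of 2 with $Q^{T+1}\le L$. Then $Q\ge n^{1/(4T+4)}/4$.

Divide $I_0$ into consecutive blocks of length $L/Q^t$, and let $I_t$ be the block containing $\theta$. Then $|I_T|\ge Q$, and $I_t$ is one of $Q$ equal parts of $I_{t-1}$. Condition (B) holds at stage $t$ if at least $K$ of these parts lie on each side of $I_t$. For uniform $\theta$ this fails with probability at most $2K/Q$, so $h\ge1-2KT/Q$.

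By Lemma 4.1, some target and distribution give error at least
$$\frac12-\frac{KT+s}{Q}-\frac{4T+5}{n}.$$
The theorem follows, since $K=(\log S)^{O(c)}$ and $T\le\log S$. ∎

## 5. A Switching Lemma for Layered Matrices

This section contains the proof of Theorem 4.2. We use the method of random restrictions [Håstad 1986], as adapted to PRAMs by Beame and Håstad [1989]. Restrictions that leave free the edges inside a random vertex set, with complexity measured in vertices, were introduced by Beame [1990]. Proofs of switching lemmas by encoding are due to Razborov [1995]; see also [Beame 1994].

In Beame's restrictions the fixed edges all have the same distribution. Ours do not, since the entries of a row must carry information about its level. The usual encoding fixes some free variables and relies on the fact that falsified terms stay falsified. For us, opening a live vertex may change many entries that were already fixed, and so may revive a falsified term. The new point is that this does no harm: a revived term must contain an opened vertex, which the decoder can identify cheaply and restore.

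**Definition 5.1.** Let $H$ be a bipartite graph with a distinguished vertex 0. A *vertex restriction* is generated as follows. Vertex 0 has status $z_0=$ live. Every other vertex $u$ independently gets a status $z_u\in\{\text{live, open, closed}\}$, with
$$\Pr\{z_u=\text{open}\}\ge K\Pr\{z_u=\text{live}\}.$$
Each edge $e=uv$ gets an independent uniform number $\xi_e\in[0,1)$. The restriction $\rho=\rho(z,\xi)$ leaves $e$ *free* if both endpoints are live. Otherwise it gives $e$ the value 1 if $\xi_e<p_e(z_u,z_v)$ and the value 0 if not. Here $p_e$ is a fixed function of the two statuses.

We assume that $H$ satisfies (A), and that the functions $p_e$ satisfy (C) and (D) with statuses in place of levels.

A *term* is an assignment of required values to some edges. Its *span* is the number of vertices those edges touch. A decision tree has span at most $s$ if the edges queried on each branch touch at most $s$ vertices.

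**Lemma 5.1.** *Suppose $K\ge2\Gamma$, and fix an ordered list of terms of span at most $2s$. With probability at least $1-2(\Gamma/K)^s$, there is a decision tree of span at most $s$ on the free edges that, for every completion of $\rho$, finds the first satisfied term or reports that there is none.*

*Proof.* We define a tree that maintains a set $W$ of live vertices, initially $\{0\}$, all of whose internal edges have been queried. It repeats the following steps.

1. Find the first term not contradicted by $\rho$ and the answers so far. If there is none, report this and stop.
2. If all live vertices of that term are in $W$, the term is satisfied. Output it and stop.
3. Otherwise add the live vertices of the term to $W$, and query all unqueried edges inside $W$.

The tree is always correct. It has span at most $s$ unless $|W|$ exceeds $s$ on some branch. In that case we call $(z,\xi)$ *bad*.

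For a bad pair, take the lexicographically first such branch and stop at the end of the first iteration in which $|W|>s$. Let $\tau_1,\ldots,\tau_q$ be the terms found. Let $U_i\neq\emptyset$ be the set of vertices added for $\tau_i$, and put
$$W_i=\{0\}\cup U_1\cup\cdots\cup U_i,\qquad U=W_q\setminus\{0\},\qquad j=|U|.$$
Let $\alpha_i$ denote the answers on the edges inside $W_i$. All of these objects are determined by $z$ and $\rho$. We have $q\le s$, $j\ge s$, and $|W_q|\le3s$. By (A), there are at most $\Delta(j+1)\le2\Delta j$ edges inside $W_q$.

*Lucky pairs.* Call an edge *critical for* $\tau_i$ if it belongs to $\tau_i$ and has an endpoint in $U_i$. All live vertices of $\tau_i$ lie in $W_i$, so an edge of $\tau_i$ cannot be critical for a later term. Each critical edge thus has a single required value. A bad pair is *lucky* if every critical edge takes its required value whenever one or both of its endpoints in $U$ are changed from live to open, with $\xi$ held fixed.

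Condition on $z$ and $\rho$. The numbers $\xi_e$ remain independent, and there are two kinds of critical edges.

- If $e$ is free, then $\xi_e$ is uniform. By (C), the requirement is met if $\xi_e<\beta$ when the required value is 1, and if $\xi_e\ge1-\beta$ when it is 0. There are at most $2\Delta j$ such edges.
- If $e$ is not free, it has exactly one live endpoint, and $\rho$ already gives it the required value. Let $p$ and $p'$ be the probabilities of this value before and after that endpoint is opened. The two corresponding intervals for $\xi_e$ are nested. The value is therefore kept with probability $\min(1,p'/p)\ge\kappa$, by (D). There are at most $2sj$ such edges.

Hence
$$\Pr\{\text{bad and lucky, with }|U|=j\}\ \ge\ (\beta^{2\Delta}\kappa^{2s})^j\,\Pr\{\text{bad, with }|U|=j\}.\tag{2}$$

*Finding an opened vertex.* Fix $\xi$ and $j$, and consider any $z$ for which $(z,\xi)$ is bad and lucky with $|U|=j$. For $X\subseteq U$, let $z^X$ be obtained from $z$ by opening the vertices of $U\setminus X$. Suppose $X\ne U$, and let $i$ be least such that $U_i\not\subseteq X$. All vertices of $W_{i-1}$ are live under $z^X$, so we can form the partial assignments
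$$\pi=\rho(z,\xi)\cup\alpha_{i-1},\qquad \pi^X=\rho(z^X,\xi)\cup\alpha_{i-1}.$$
They agree on every edge that has no endpoint in $U\setminus X$.

We claim that *the first term not contradicted by $\pi^X$ exists and touches a vertex of $U\setminus X$.*

First, $\pi^X$ does not contradict $\tau_i$. On edges of $\tau_i$ that avoid $U\setminus X$, it agrees with $\pi$, which does not contradict $\tau_i$. Any other edge of $\tau_i$ has an endpoint in $W_i\cap(U\setminus X)\subseteq U_i$. That edge is critical for $\tau_i$, and it takes its required value because the pair is lucky.

So the first term not contradicted by $\pi^X$ is either $\tau_i$ or an earlier term. The term $\tau_i$ touches $U_i\setminus X$. An earlier term is contradicted by $\pi$, so it must contain an edge on which $\pi$ and $\pi^X$ differ. That edge touches $U\setminus X$. This proves the claim.

*Encoding.* A decoder who knows $\xi$ and $j$ can now recover $z=z^U$ from $z^\emptyset$ and some advice. It starts with $X=\emptyset$ and adds one vertex at a time. For each addition the advice supplies

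1. the least $i$ with $U_i\not\subseteq X$;
2. the position of a vertex $u\in U\setminus X$ among the vertices of the first term not contradicted by $\pi^X$;
3. the index $i'$ with $u\in U_{i'}$;
4. the values of $\alpha_q$ on the edges of $H$ between $u$ and $X\cup\{0\}$.

Item 1, together with items 3 and 4 of the earlier additions, determines $W_{i-1}$ and $\alpha_{i-1}$. The decoder can therefore compute $\pi^X$ and interpret item 2.

Items 1–3 have at most $s\cdot2s\cdot s$ values per addition. Item 4 uses at most $2\Delta j$ bits in all, which we concatenate and pad to that length. So there are at most $(2s^3\,2^{2\Delta})^j$ possible advice strings.

The map from $z$ to $z^\emptyset$ and the advice is injective, and $\Pr(z)\le K^{-j}\Pr(z^\emptyset)$. Summing over $z$ and averaging over $\xi$, we find that the left side of (2) is at most $(2s^3\,2^{2\Delta}/K)^j$. It follows that
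$$\Pr\{\text{bad}\}\le\sum_{j\ge s}(\Gamma/K)^j\le2(\Gamma/K)^s.\qquad∎$$

We return to the layered matrix. The *view at stage $t$* consists of the set of live vertices, the levels of all other vertices, and all entries that have a non-live endpoint. The remaining entries are *free*. Each view determines the earlier views.

**Lemma 5.2.** *Given the view at stage $t$, the bit $y_0$ and the levels of the live vertices other than row 0 are independent. The bit is uniform, and the levels follow $\mu$ or $\nu$ conditioned on $I_t$. Given these, the free entries are generated as in Definition 4.1.*

*Proof.* If neither endpoint of a revealed entry is live, both levels are known and the entry is not in row 0. If exactly one endpoint is live, the two levels differ, and their order is known because $I_t$ is an interval. In either case the probability of the revealed value depends neither on $y_0$ nor on the levels of the live vertices. The lemma follows from Bayes' rule. ∎

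Fix a deterministic machine. Call the view at stage $t$ *good* if, after $t$ steps, every processor state and every cell content is computed from the free entries by a decision tree of span at most $s$.

**Lemma 5.3.** *The view at stage $t$ is good with probability at least $1-4St(\Gamma/K)^s$.*

*Proof.* At stage 0 each cell depends on at most one entry, which has span 2.

Condition on a good view at stage $t-1$, and let $H$ be the subgraph induced by its live vertices. For each vertex of $H$ other than row 0, draw in advance the level it will have if it is open at stage $t$ and the level it will have if it is closed. (Statuses of probability zero are omitted.) Condition on these choices as well. By Lemma 5.2 and (A)–(D), the passage to stage $t$ is a vertex restriction on $H$.

The cell that a processor reads in step $t$ is determined by its state. Attach the tree for that cell to each leaf of the processor's tree. This gives a tree of span at most $2s$ that determines the processor's new state and what it writes. We regard its consistent branches as terms.

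For each processor, form the list of these terms. For each cell, list the terms on which some processor writes to it, in order of processor priority, followed by the branches of the cell's old tree. In each of these $2S$ lists, the first satisfied term determines the new state or content. By Lemma 5.1 and the union bound, the new view fails to be good with probability at most $4S(\Gamma/K)^s$. ∎

*Proof of Theorem 4.2.* By averaging, it suffices to consider deterministic machines. Condition on a good view at stage $T$, and consider the tree for the output cell. Draw the live levels as in Lemma 5.2, and generate the free entries by comparing independent uniform numbers $\xi_e$ with their probabilities. Run the tree twice with the same levels and the same $\xi$, once for $y_0=0$ and once for $y_0=1$.

The two inputs differ only in columns of level $\theta$. So the outputs agree unless the first run touches such a column. In that run, expose the level of each vertex when it is first touched. The choice of the next query is independent of the unexposed levels. Each newly touched column therefore has level $\theta$ with probability $\nu(\theta)/\nu(I_T)$, and at most $s$ columns are touched.

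When the outputs agree, at most one of the two runs is correct. The conditional probability of success is thus at most $1/2+s\nu(\theta)/\nu(I_T)$. Lemma 5.3 completes the proof. ∎

## 6. Further Negative Results

Our first application shows that every alternation costs a step, so that Theorem 3.1 is optimal up to a constant factor in the stated range.

**Theorem 6.1.** *There is an absolute constant $b>0$ with the following property. Suppose a predictor of size $S$ uses $m\le n^c$ examples, where $c$ is a positive integer, and has error at most $n^{-1/2}$ on all decision lists with at most $r$ alternations, under all distributions. If*
$$1\le r\le\frac{b\log n}{c\log\log S},$$
*then it takes at least $r$ steps.*

*Proof.* Suppose it takes $T=r-1$ steps. Use the parameters (1), and let $Q=2K$. Since $\log Q=O(c\log\log S)$, we can choose $b$ so that $2Q^r\le n^{1/4}$. This also gives $6s^2\le n^{1/4}$ and $T\le\log n$.

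Let $I_t=\{t,\ldots,2r-1-t\}$. Let $\mu$ be supported on $\{0,\ldots,r-1\}$, with $\mu(I_t)=Q^{-t}$. To define $\nu$, give weight 1 to each level below $r$ and weight $Q^i$ to level $r-1+i$, for $1\le i\le r$, and then normalize. The weight of $I_t$ is
$$(r-t)+Q+\cdots+Q^{r-t}\le2Q^{r-t}.$$
In particular, every level has $\nu$-mass at least $n^{-1/4}$.

We have $\mu(R_t)=(Q-1)\mu(I_t)$, and $C_t=\{2r-t\}$ has weight $Q^{r-t+1}$. So (B) holds. For $\theta=r-1$ we have $\nu(\theta)/\nu(I_T)=1/(Q+1)$. This level is therefore $Q$-hidden, and $h\ge Q^{-T}\ge n^{-1/4}$. By Lemma 4.1 the average error is at least
$$0.4\,n^{-1/4}-\frac{4\log n+5}{n}>n^{-1/2}.$$

It remains to count alternations. The target uses only levels $0,\ldots,r-1$. Put color 0 first within even levels and color 1 first within odd levels, and let the default label repeat the last color. The list then has at most $r$ alternations, which is a contradiction. ∎

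Thus lists with $r(n)$ alternations can be predicted in constant time, with size polynomial in $n$ and $1/\epsilon$, if and only if $r(n)$ is bounded.

Schapire [1990] showed that, in polynomial time, learning with a fixed error below $1/2$ implies learning with arbitrarily small error. Our second application shows that the corresponding statement fails in constant parallel time. Note that committee distributions are closed under reweighting of the examples, so part 1 of Theorem 3.2 supplies exactly the weak learner that boosting requires.

**Theorem 6.2.** *Let $n$ be sufficiently large and $\epsilon\ge n^{-1/2}$. If a predictor of size $S$ has error at most $\epsilon$ on every committee distribution, then its time $T$ satisfies*
$$T+1\ge\frac{\log(1/(4\epsilon))}{50\sqrt{\log S}}.$$

*Proof.* Suppose not. Then $\log S\le\log^2n$ and $T\le\log n$. Put
$$s=\lceil\sqrt{3\log S}\,\rceil\le2\sqrt{\log S},\qquad K=2^{24s},\qquad Q=2^{25s}.$$
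Our supposition gives $h:=Q^{-(T+1)}>4\epsilon$.

Let $\mu=\nu$ be the distribution on $\{0,\ldots,T+1\}$ with $\Pr\{\ell\ge t\}=Q^{-t}$ for $0\le t\le T+1$. Give each variable an independent level from $\nu$. To draw an example, choose a level $\ell$ from $\mu$ and a uniform label $y$. Independently, each variable of level at least $\ell$ equals $y$ with probability $19/20$, and each other variable is uniform.

Let $J$ be the set of variables of level $T+1$. Its expected size exceeds $4\sqrt n$, so by the Chernoff bound $|J|\ge2\sqrt n$ except with probability $e^{-\sqrt n/2}$. For such a $J$, Hoeffding's inequality shows that an example violates the $9/10$ condition with probability at most $e^{-\sqrt n/100}$. Conditioning on no violation gives a committee distribution. Since $m+1\le S$, the predictor's average error in the unconditioned experiment is at most
$$\epsilon+e^{-\sqrt n/2}+Se^{-\sqrt n/100}\le\epsilon+1/n.$$

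With probability $h$ the test point has level $\theta=T+1$. Condition on this event and on the $m$ sample labels. We obtain a layered matrix on the complete bipartite graph. No column has level above $\theta$, so $y_0$ enters only through the numbers $p_e^=$ in row 0, as required.

Take $I_t=\{t,\ldots,T+1\}$ and $R_t=C_t=\{t-1\}$. Condition (A) holds with $\Delta=s$, since $j^2/4\le sj$ for $j\le3s$. Condition (B) holds since $Q-1\ge K$. Conditions (C) and (D) hold with $\beta=\kappa=1/20$. We have
$$\Gamma=2s^3\,800^{2s}\le2^{23s},\qquad (\Gamma/K)^s\le2^{-s^2}\le S^{-3}.$$

By Theorem 4.2 the conditional error is at least $1/2-s/Q-4T/S^2\ge0.4$. The average error is therefore at least $0.4h>1.6\epsilon>\epsilon+1/n$, which is a contradiction. ∎

For error $n^{-1/2}$, polynomial size thus requires $\Omega(\sqrt{\log n})$ time, although every fixed error is attainable in constant time. Together with Theorem 3.2, this also shows that the size needed to reach error $n^{-1/2}$ in constant time is $n^{\Theta(\log n)}$.

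## 7. Conclusions

We have shown that decision lists, which take constant parallel time to evaluate, take almost logarithmic time to learn. Constant-time learnability ends as soon as the number of alternations is unbounded.

Several questions remain. Our results do not decide whether decision lists are $\mathcal{NC}$-learnable. The distribution in Theorem 4.1 cannot give a negative answer, because exact counts of variable frequencies reveal its levels. We also do not know whether the $\Omega(\sqrt{\log n})$ bound for boosting can be raised to $\Omega(\log n/\log\log n)$. The loss comes from condition (A), since the graph in that proof is complete. Finally, Theorem 6.2 concerns distributions that satisfy a margin condition. It would be interesting to obtain the same separation for a natural concept class with no condition on the distribution.
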